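\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\dev}{dev}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Dual Adaptivity in Every Round: Near-Optimal Risk under Unknown Drift and Curvature, with No Loss in Adaptive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive regret controls the average quality of an online learner on every interval, but it says nothing about the decision made in a particular round. We show that dual adaptivity, to the type of the losses and to changes of the environment, can be achieved round by round. We construct one algorithm with two guarantees. On arbitrary losses, it has the adaptive regret of the universal algorithm UMA for convex, exp-concave and strongly convex functions. Moreover, with high probability, \emph{each} of its decisions has the excess risk that one would obtain by knowing the curvature of the current objective and the best look-back window, up to polylogarithmic factors. This holds whatever happened before that window. A lower bound shows that the risk is optimal, up to a polylogarithmic factor in the levels of noise and drift, locally around every convex function and for every profile of gradient drift. The main tool is a gate that stops an expert from harming any single round and costs almost nothing in regret. For stationary environments, we also show that a one-line change to UMA gives a universal last-iterate guarantee with one gradient per round.
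\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks $\w_t$ from a convex set $\Omega$, is shown a convex function $f_t$, and pays $f_t(\w_t)$. Its regret on an interval $I\subseteq[T]$ is
\[
\Reg(I)=\sum_{t\in I}f_t(\w_t)-\min_{\w\in\Omega}\sum_{t\in I}f_t(\w).
\]
\citet{uma} asked for \emph{dual adaptivity}: a learner should need to know neither when the environment changes nor how curved the losses are. Their algorithm UMA has regret $O(\sqrt{\tau\log T})$, $O(\frac d\alpha\log\tau\log T)$ or $O(\frac1\lambda\log\tau\log T)$ on any interval of length $\tau$ whose losses are convex, $\alpha$-exp-concave or $\lambda$-strongly convex.

These bounds concern sums. Someone who deploys $\w_t$ in round $t$ cares about its \emph{excess risk}
\[
\Delta_t(\w_t)=F_t(\w_t)-\min_{\w\in\Omega}F_t(\w),
\]
where $F_t$ is the expectation of $f_t$ given the past. The regret bounds do not control this quantity, even for i.i.d.\ losses: they remain true if the decisions in rounds $1,2,4,8,\ldots$ are replaced by the worst points of $\Omega$. Indeed, UMA discards all its experts just before those rounds. Statistical methods for learning under drift do control single rounds \citep{mazzetto,huang,cutler}, but they are tuned to one type of loss and come with no adaptive regret bound on adversarial data.

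We ask whether one sequence of decisions can be dual adaptive in both senses, and we show that it can. Our algorithm, Gated UMA (GUMA), keeps the three regret bounds above. With high probability, it also satisfies, for all $t$ simultaneously,
\begin{equation}\label{eq:informal}
\Delta_t(\w_t)\lesssim\min_{\tau}\Big\{\text{statistical error of $F_t$ with $\tau$ samples}+\text{drift over the last $\tau$ rounds}\Big\}.
\end{equation}
The statistical error is of order $1/\sqrt\tau$, $d/(\alpha\tau)$ and $1/(\lambda\tau)$ for the three types of functions. More generally, it is bounded by a modulus of the individual function $F_t$, which has no explicit dependence on $d$ and which we show to be unavoidable. Table~\ref{tab:rates} lists some consequences. The rounds before the window may be adversarial.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Regret on & \multicolumn{2}{c}{Excess risk in a single round}\\
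Type & $\tau$ rounds & $\tau$ rounds after a change & drift $v$ per round\\
\midrule
convex & $\sqrt{\tau\log T}$ & $1/\sqrt\tau$ & $v^{1/3}$\\
$\alpha$-exp-concave & $\frac d\alpha\log\tau\log T$ & $d/(\alpha\tau)$ & $\sqrt{dv/\alpha}$\\
$\lambda$-strongly convex & $\frac1\lambda\log\tau\log T$ & $1/(\lambda\tau)$ & $\sqrt{v/\lambda}$\\
\bottomrule
\end{tabular}
\caption{Simultaneous guarantees of GUMA, which is given none of $\alpha,\lambda,\tau,v$. UMA has those of the regret column. The risk columns omit logarithmic factors. The last one assumes that $\|F_s-F_{s-1}\|_\infty\le v$ and that $t$ exceeds the optimal window.}
\label{tab:rates}
\end{table}

GUMA uses the full-information protocol and evaluates $f_t$ at several points. All its guarantees except one are attained with polylogarithmically many evaluations and projections per round. The exception is the adversarial regret for exp-concave losses, for which we use continuous exponential weights. We also give a simpler algorithm that has the cost and the regret of UMA, and that controls every round when the environment is stationary.

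\section{Related work}
We discuss cumulative guarantees first, and then guarantees for a single round.

\subsection{Adaptive regret}
Adaptive regret is due to \citet{hs}, and its strong form to \citet{daniely}. The rates for convex and strongly convex losses quoted above come from \citet{jun} and \citet{zhang18}. UMA attains all three rates at once by extending MetaGrad \citep{metagrad} to sleeping experts. Later work treats composite losses \citep{uma25}, gradient variation \citep{xie} and the relation to dynamic regret \citep{wang26}. These results bound sums over rounds.

Our gate is related to algorithms that lose almost nothing against a distinguished expert \citep{kp,sani}. Its analysis uses a multi-scale potential of the kind studied by \citet{bubeck} and \citet{chen}, and its alarms are e-detectors in the sense of \citet{shin}. Midpoints were used to extract a negative quadratic term from curvature by \citet{hoeven}.

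\subsection{Guarantees for a single round}
For a fixed objective, the last iterate of gradient descent was analyzed by \citet{sz} and \citet{harvey}. \citet{ns} and \citet{anytime} obtain last-iterate bounds by querying at running averages, but those points have no regret guarantee on adversarial losses. \citet{jordan} combine regret and last-iterate bounds for strongly convex losses with an unknown modulus. Gradient descent on shrinking balls adapts to unknown growth \citep{rs,jn,asi}, and \citet{zhu} measure the difficulty of an individual convex function by a modulus of continuity. We use both of these ideas.

Under drift, \citet{cutler} bound the tracking error for smooth strongly convex objectives, with step sizes that depend on the curvature and the drift. Unknown drift is handled by \citet{mazzetto}, \citet{han} and \citet{baby}, for estimation, classification and model selection. The closest work is that of \citet{huang}, who select a window by pairwise tests in the manner of \citet{lepski}. Their thresholds are of order $d/\tau$ for smooth strongly convex objectives and $\sqrt{d/\tau}$ for Lipschitz ones, so the type must be known. Our drift measure is a variant of their notion of closeness, and our tracker follows their principle of preferring the longer window unless it is significantly worse. As in \citet{han}, our tests adapt to the empirical variance.

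We know of no earlier algorithm that satisfies \eqref{eq:informal} for an unknown type of loss, and of none that combines such a bound with adaptive regret. The combination is the main contribution of this paper.

\section{Main results}
After the preliminaries, we treat stationary environments, then changing ones, and finally optimality.

\subsection{Preliminaries}
\begin{ass}\label{ass:1}
The set $\Omega\subset\mathbb R^d$ is convex and compact, with diameter at most $D$.
\end{ass}
\begin{ass}\label{ass:2}
Each $f_t$ is convex and has a subgradient $\nabla f_t(\w)$ of norm at most $G$ at every $\w\in\Omega$.
\end{ass}

The losses form an arbitrary random process. We write $\E_t$ for expectation given the history before round $t$, and set $F_t=\E_tf_t$ and $\Delta_t=F_t-\min_\Omega F_t$. Thus $F_t$ may depend on the past, and deterministic sequences are included. For a distribution $\mu$ on $\Omega$, we write $\mu(f)=\int f\,d\mu$. We fix a point $\w_0\in\Omega$ and a confidence level $\delta\in(0,1)$, and put
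\[
L=\big\lceil100+10\log_2(T/\delta)\big\rceil .
\]
The letters $C,C_0,C_1,C_2$ denote absolute constants that are at least $1$, and $C$ may change from line to line.

\begin{definition}
The modulus of a convex function $F$, with $\Delta=F-\min_\Omega F$, is
\[
\psi_F(\epsilon)=\max_{\x,\x'\in\Omega}\big\{\epsilon\|\x-\x'\|-\Delta(\x)-\Delta(\x')\big\},\qquad\epsilon\ge0 .
\]
\end{definition}
The modulus is convex and nondecreasing, with $\psi_F(0)=0$. Hence $c\,\psi_F(\epsilon)\le\psi_F(c\epsilon)$ for $c\ge1$. It is always at most $\epsilon D$, and it is at most $\epsilon^2/\lambda$ if $F$ is $\lambda$-strongly convex. If $\Delta(\w)\ge\lambda\|\w-\w^*\|^\kappa$ with $\kappa>1$, it is at most $2(\epsilon^\kappa/\lambda)^{1/(\kappa-1)}$. If this growth condition holds with $\kappa=1$, the modulus vanishes for $\epsilon\le\lambda$.

\begin{definition}
For $1\le\tau<t$, the drift over the last $\tau$ rounds is
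\[
V_{t,\tau}=\max_{t-\tau\le s\le t}\ \max_{\w\in\Omega}\big\{|\Delta_s(\w)-\Delta_t(\w)|-\Delta_t(\w)/L\big\}.
\]
\end{definition}
We have $0\le V_{t,\tau}\le2\max_{t-\tau\le s\le t}\|F_s-F_t\|_\infty$. The subtracted term discounts changes at points that are bad anyway.

The geometric covering (GC) intervals of level $k\ge0$ are $[i2^k,(i+1)2^k-1]$ for $i\ge1$. Every interval can be split into two runs of GC intervals, such that the lengths at least double along the first run and at least halve along the second \citep[Lemma 1.2]{daniely}.

\subsubsection{Technical challenge}
Suppose that we have a statistical method whose output $\z_t$ satisfies \eqref{eq:informal}. It is natural to add it to UMA as one more expert. This preserves the regret but not the per-round guarantee, since a meta-algorithm competes with $\z_t$ only on average. Three things can go wrong in a given round:
\begin{compactitem}
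\item An old expert may carry a large weight that it earned before the last change. If its learning rate is small, it loses that weight slowly.
\item A new expert has no record at all.
\item An expert with a good record may have just taken a bad step.
\end{compactitem}
We cannot delete such experts, because the regret on long intervals depends on them. Instead, we put a gate in front of each expert that temporarily redirects its weight to $\z_t$. The gate starts closed, and it closes again whenever a recent window of any length speaks against the expert. Each expert is also charged a fee for its own volatility, so that a good record, net of fees, certifies its \emph{current} decision. Every point that passes a gate is then good, and so is every convex combination of such points.

\subsection{A one-gradient algorithm for stationary environments}
We begin with an easier question: can UMA keep its regret on all sequences, and be good in every round when $F_t$ does not change?

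\subsubsection{Review of UMA}
Each expert $i$ of UMA lives on a GC interval, has a learning rate $\eta_i$, and proposes a point $\w_{t,i}$. At most $4t^2$ experts are created by round $t$. Expert $i$ suffers a surrogate loss $\ell_{t,i}$, centered at the played point, which satisfies
\begin{equation}\label{eq:surrogate}
\exp(-\ell_{t,i})\le1+\eta_i\langle\nabla f_t(\w_t),\w_t-\w_{t,i}\rangle .
\end{equation}
Let $\Lambda_{t,i}$ be its cumulative surrogate loss. UMA plays the average of the active proposals, with weights $\eta_i\exp(-\Lambda_{t-1,i})$. This rule enters the analysis of \citet{uma} only through the bound $-\Lambda_{s,i}\le2\log_2(2s)$ for an expert whose interval ends at $s$. From that bound they derive the following.

\begin{lemma}[\citealp{uma}, Theorems 1 and 2]\label{lem:uma}
Let $I=[p,q]$ have length $\tau$, and let $\ell=\log(2q)\log(2\tau)$. The regret of UMA on $I$ is $O(GD(\sqrt{\tau\log(2q)}+\ell))$. It is $O((GD+1/\alpha)d\ell)$ if the losses in $I$ are $\alpha$-exp-concave, and $O((GD+G^2/\lambda)\ell)$ if they are $\lambda$-strongly convex.
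\end{lemma}

\subsubsection{Our approach}
We include the previous decision in the average, with a polynomially large weight:
\begin{equation}\label{eq:inertia}
\w_t=\frac{\frac{t^3}{GD}\w_{t-1}+\sum_i\eta_i\exp(-\Lambda_{t-1,i})\w_{t,i}}{\frac{t^3}{GD}+\sum_i\eta_i\exp(-\Lambda_{t-1,i})}.
\end{equation}

\begin{thm}\label{thm:inertia}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, UMA with the rule \eqref{eq:inertia} satisfies all bounds of Lemma~\ref{lem:uma} on every sequence. If all $F_s$ equal a fixed function, then for every $t\ge2$,
\[
\E\,\Delta_t(\w_t)\le\frac{3\,\E\Reg([1,t-1])+7GD}{t}.
\]
\end{thm}
\paragraph{Remark} The last iterate therefore converges at the rates $O(\sqrt{\log t/t})$, $O(\frac{d\log^2t}{\alpha t})$ and $O(\frac{\log^2t}{\lambda t})$, without knowledge of the type, its parameter or the horizon. The only gradient used is the one at the played point. The argument averages over a constant fraction of the past, so it does not give quick recovery after a change.

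\subsection{A universal algorithm for changing environments}
We describe GUMA for $G=D=1$. The general case follows by passing to the losses $f_t(D\,\cdot)/(GD)$. Define the grids
\[
\cG=\{2^i:|i|\le L\},\qquad\cS=\{2^{-i}:4\le i\le\lceil\log_2T\rceil+8\}\subset\cG .
\]
For a sequence $X$, an interval $J$ and $\gamma\in\cG$, let
\[
\dev^\gamma_J(X)=\gamma\sum_{s\in J}X_s^2+\frac L\gamma .
\]
In place of the linearized loss, we use
\[
h_t(\bu;\x)=\tfrac12f_t(\bu)+f_t\big(\tfrac{\bu+\x}2\big)-\tfrac32f_t(\x).
\]
This function is convex in $\bu$, and $|h_t(\bu;\x)|\le\|\bu-\x\|$. Like the linearized loss, it leaves room to exploit curvature. Unlike the linearized loss, it cannot make a very bad point look good, because
\begin{equation}\label{eq:hmean}
\E_th_t(\bu;\x)\ge\tfrac12\Delta_t(\bu)-\tfrac32\Delta_t(\x).
\end{equation}

\paragraph{The tracker.} Each GC interval $B$ produces two \emph{candidates} when it ends.
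\begin{compactitem}
\item Run $L$ phases of $n'=\lfloor|B|/L\rfloor$ rounds, starting from $\bc_0=\w_0$. Phase $m=0,\ldots,L-1$ runs projected gradient descent from $\bc_m$ on $\{\w\in\Omega:\|\w-\bc_m\|\le2^{-m}\}$ with step size $2^{-m}/\sqrt{n'}$, and $\bc_{m+1}$ is the average of its $n'$ iterates. The first candidate is $\bc_L$, or $\w_0$ if $n'=0$.
\item The second candidate is the average over $B$ of the decisions of a copy of UMA that runs on the side.
\end{compactitem}
To compute $\z_t$, start with $\z=\w_0$ and visit the levels $k$ with $3\cdot2^k\le t$ in decreasing order. Let $J$ be the last interval of level $k$ that ends before $t$, and let $B$ be the one before $J$. Take the two candidates $\bc$ of $B$ in turn, and put $X_s=f_s(\z)-f_s(\bc)$. Replace $\z$ by $\bc$ if
\begin{equation}\label{eq:test}
\sum_{s\in J}X_s>\dev_J^\gamma(X)\quad\text{for some $\gamma\in\cG$ with $\gamma\|\z-\bc\|\le\tfrac12$}.
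\end{equation}
The final value of $\z$ is $\z_t$. Note that both points in \eqref{eq:test} were computed before $J$ began.

\paragraph{The experts.} An expert has a first round $r$ and a rate $\eta\in\cS$. In round $t$ it holds a distribution $\mu_t$ with mean $\x_t$, and it is charged a \emph{fee} $\chi_t$. There are two kinds.
\begin{compactitem}
\item A \emph{gradient expert} exists for every GC interval and every $\eta$. It starts at $\x_r=\w_0$, and $\x_{t+1}$ is the projection of $\x_t-\theta_t\nabla f_t(\x_t)$ onto $\Omega$, where $\theta_t=1/(1+\eta(t-r+1))$. Here $\mu_t$ is the point mass at $\x_t$, and $\chi_t=\theta_t$.
\item A \emph{posterior expert} exists for every interval $[r,T]$ and every $\eta$. It is a form of continuous exponential weights \citep{hak}. It starts from the uniform distribution on $\Omega$, within the affine hull of $\Omega$, and updates
\begin{equation}\label{eq:ew}
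\mu_{t+1}(d\bu)=\exp\Big(\frac\eta L\big[\chi_t-h_t(\bu;\x_t)-\eta h_t(\bu;\x_t)^2\big]\Big)\mu_t(d\bu).
\end{equation}
The fee $\chi_t$ is the number that normalizes $\mu_{t+1}$. We put $\theta_t=0$.
\end{compactitem}

\paragraph{The gate.} Each expert is compared with the tracker through
\[
j_t=\mu_t(f_t)-f_t(\x_t),\qquad X_t=f_t(\x_t)-f_t(\z_t)+\frac{j_t}8,\qquad Y_t=h_t(\x_t;\z_t)+\frac{j_t}8 .
\]
Its gate keeps an \emph{admission weight} $A_t$, and an \emph{alarm} $B_t^\gamma$ for each $\gamma\in\cG$:
\begin{align}
A_t&=\exp\Big(L+\sum_{s=r}^{t-1}\big[\eta(Y_s+\chi_s/8)+\eta^2Y_s^2\big]\Big),\label{eq:A}\\
B_t^\gamma&=\mathbf 1\big\{\gamma\|\x_t-\z_t\|\le\tfrac12\big\}\Big(e^{-2L}+B_{t-1}^\gamma\big[1+\gamma(X_{t-1}+\chi_{t-1}/8)\big]\Big).\label{eq:B}
\end{align}
The second summand in \eqref{eq:B} is absent for $t=r$. The gate outputs
\begin{equation}\label{eq:gate}
\xt_t=\beta_t\x_t+(1-\beta_t)\z_t,\qquad\beta_t=\max\Big\{0,\ 1-A_t-\sum_{\gamma\in\cG}B_t^\gamma\Big\}.
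\end{equation}
Algorithm~\ref{alg} combines the gated points by the tilted sleeping average of \citet{uma}.

\begin{algorithm}[t]
\caption{Gated UMA (GUMA)}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Create each expert $i$ whose first round is $t$, and set $\Lambda_{t-1,i}=0$
\STATE Compute $\z_t$, and compute $\xt_{t,i}$ by \eqref{eq:A}--\eqref{eq:gate} for each active expert $i$
\STATE Play the average $\w_t$ of the points $\xt_{t,i}$, with weights proportional to $\eta_i\exp(-\Lambda_{t-1,i})$
\STATE Observe $f_t$ and set $\Lambda_{t,i}=\Lambda_{t-1,i}+\eta_ih_t(\xt_{t,i};\w_t)+\eta_i^2h_t(\xt_{t,i};\w_t)^2$
\STATE Update the tracker and the experts, and remove the experts whose last round is $t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the window $[t-\tau,t]$ \emph{$\alpha$-exp-concave} if, for every $s$ in it, the conditional law of $f_s$ is supported on $\alpha$-exp-concave functions. We allow $\alpha=0$, with $1/0=\infty$.

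\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, GUMA has both of the following properties.
\begin{compactenum}[(i)]
\item On every loss sequence and every interval $I\subseteq[T]$ of length $\tau$,
\[
\Reg(I)=\begin{cases}
O\big(GD\sqrt{\tau L}\big)&\text{always},\\
O\big((GD+1/\alpha)\,dL\log(2\tau)\big)&\text{if the losses in $I$ are $\alpha$-exp-concave},\\
O\big((GD+G^2/\lambda)\,L\log(2\tau)\big)&\text{if they are $\lambda$-strongly convex}.
\end{cases}
\]
\item There is a number $K\le CL^9$ such that the following holds with probability at least $1-\delta$. For all $1\le\tau<t\le T$, and all $\alpha\ge0$ for which $[t-\tau,t]$ is $\alpha$-exp-concave,
\[
\Delta_t(\w_t)\le CL^4\big(\varepsilon_{t,\tau}+LV_{t,\tau}+2^{-L}GD\big),
\]
where
\[
\varepsilon_{t,\tau}=\min\Big\{\psi_{F_t}\big(G\sqrt{K/\tau}\big),\ \frac{Kd}\tau\Big(GD+\frac1\alpha\Big)\Big\}.
\]
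\end{compactenum}
\end{thm}

\paragraph{Remark} With $\delta=1/T$, part (i) gives the three rates of UMA, and part (ii) gives the rest of Table~\ref{tab:rates}. The modulus involves only the current mean $F_t$, so the individual losses need not be curved. Under growth of order $\kappa<2$, the risk after a change decays faster than $1/\tau$, which the regret bounds of UMA do not certify even on average. For $\kappa=1$ it falls to $O(GD/T^5)$ after $KG^2/\lambda^2$ stationary rounds. We have not optimized the powers of $L$.

\paragraph{Remark} The posterior experts are expensive: $O(t\log T)$ of them are active, and each requires integration over $\Omega$. They are needed only for the second line of part (i). Without them, the rest of Theorem~\ref{thm:main} holds unchanged, including the exp-concave rate in part (ii). One round then takes one step of UMA, $O(\log^2T)$ evaluations and Euclidean projections (onto $\Omega$ or its intersection with a ball), and $O((d+L)\log^2T)$ further operations. The tests \eqref{eq:test} need only running sums, so no losses are stored.

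\subsection{Optimality for every function and every drift profile}
Fix $2\le t\le T$ and numbers $0\le\nu_1\le\cdots\le\nu_{t-1}$. We say that an environment \emph{obeys} $\nu$ if $F_{t-\tau}-F_t$ is $\nu_\tau$-Lipschitz for each $\tau$. Let
\[
\epsilon_*=\min\Big\{G,\ \min_{1\le\tau<t}\big(G/\sqrt\tau+\nu_\tau\big)\Big\}.
\]

\begin{thm}\label{thm:opt}
(i) In every environment that obeys $\nu$, on the event of Theorem~\ref{thm:main}(ii),
\[
\Delta_t(\w_t)\le\psi_{F_t}(CL^9\epsilon_*)+CGD/T^5 .
\]
(ii) Let $F$ be any convex function with subgradients of norm at most $G/2$. There are two environments that satisfy Assumption~\ref{ass:2} and obey $\nu$, with $F_t=F\pm\langle\bv,\cdot\rangle$ and $\|\bv\|=\epsilon_*/16$, such that every algorithm has
\[
\E\,\Delta_t(\w_t)\ge\tfrac14\psi_F(\epsilon_*/16)
\]
in one of them. In both environments, $\psi_{F_t}(\epsilon)\le2\psi_F(\epsilon+\epsilon_*/16)$ for all $\epsilon\ge0$.
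\end{thm}
\paragraph{Remark} The lower bound applies even to an algorithm that knows $F$ and $\nu$ and has no regret requirement. GUMA matches it up to a polylogarithmic factor in $\epsilon_*$ and a negligible additive term.

\section{Analysis}
We prove the theorems in order. In Sections~\ref{sec:regret}--\ref{sec:stab} we take $G=D=1$.

\subsection{Proof of Theorem~\ref{thm:inertia}}
Let $\Phi_t$ be the sum of $\exp(-\Lambda_{t,i})$ over all experts created by round $t$, where $\Lambda_{t,i}$ is frozen once the expert is removed. By \eqref{eq:inertia}, the active experts satisfy
\[
\sum_i\eta_i\exp(-\Lambda_{s-1,i})(\w_s-\w_{s,i})=\frac{s^3}{GD}(\w_{s-1}-\w_s).
\]
Each new expert adds $1$ to the sum, so \eqref{eq:surrogate} gives
\begin{equation}\label{eq:phi}
0\le\Phi_t\le4t^2+\frac1{GD}\sum_{s=1}^ts^3\langle\nabla f_s(\w_s),\w_{s-1}-\w_s\rangle .
\end{equation}
The right side is at most $5t^4$. Hence $-\Lambda_{t,i}\le\ln(5t^4)\le4\log_2(2t)$. This is twice the bound from which Lemma~\ref{lem:uma} is derived, so the lemma still holds.

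In the stationary case, let $a_s$ be the expected excess risk of $\w_s$. The inner product in \eqref{eq:phi} is at most $f_s(\w_{s-1})-f_s(\w_s)$, whose expectation is $a_{s-1}-a_s$. Summation by parts yields
\[
t^3a_t\le4t^2GD+\sum_{s=0}^{t-1}\big((s+1)^3-s^3\big)a_s\le7t^2GD+3t^2\sum_{s=1}^{t-1}a_s .
\]
The last sum is at most $\E\Reg([1,t-1])$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:regret}
For $0<\sigma\le1$, call $f_t$ \emph{$\sigma$-curved} if it is $\sigma$-exp-concave or $\sigma$-strongly convex. For $\eta\in\cS$, let $\rho_t=0$ if $f_t$ is $\sigma$-curved for some $\sigma\ge240\eta$, and let $\rho_t=5\eta$ otherwise. The following elementary facts are proved in the appendix.

\begin{lemma}\label{lem:curv}
For all $\bu,\x\in\Omega$ and $\eta\in\cS$:
\begin{compactenum}[(a)]
\item If $f_t$ is $\sigma$-curved, then $(f_t(\bu)-f_t(\x))^2\le\frac6\sigma\big(f_t(\bu)+f_t(\x)-2f_t(\frac{\bu+\x}2)\big)$.
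\item $h_t(\bu;\x)+5\eta h_t(\bu;\x)^2\le f_t(\bu)-f_t(\x)+\rho_t$.
\item Every expert has $0\le j_t/2\le\chi_t\le\theta_t+2\int\|\bu-\x_t\|\,\mu_t(d\bu)\le2$.
\end{compactenum}
\end{lemma}

The next lemma says that the gate is almost free, however often it opens and closes.

\begin{lemma}\label{lem:gate}
For every expert and every round $q$ of its life,
\[
\sum_{t=r}^qf_t(\xt_t)\le\sum_{t=r}^q\big(f_t(\x_t)+\chi_t+\rho_t\big)+\frac{L+1}\eta+1 .
\]
\end{lemma}

We first bound the meta-regret. Since $h_t(\cdot\,;\w_t)$ is convex and vanishes at $\w_t$,
\[
\sum_i\eta_i\exp(-\Lambda_{t-1,i})\,h_t(\xt_{t,i};\w_t)\ge0 .
\]
Together with $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, this shows that Step 5 does not increase $\sum_i\exp(-\Lambda_{t,i})$. There are at most $3TL\le e^L$ experts in total, so $-\Lambda_{q,i}\le L$. By Lemma~\ref{lem:curv}(b),
\[
\sum_{t=r}^q\big(f_t(\w_t)-f_t(\xt_t)\big)\le-\frac{\Lambda_{q,i}}\eta+\sum_{t=r}^q\rho_t\le\frac L\eta+\sum_{t=r}^q\rho_t .
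\]
Adding Lemma~\ref{lem:gate}, we obtain for every expert
\begin{equation}\label{eq:master}
\sum_{t=r}^qf_t(\w_t)\le\sum_{t=r}^q\big(f_t(\x_t)+\chi_t+2\rho_t\big)+\frac{3L}\eta .
\end{equation}

Next, consider a gradient expert on a GC interval $I$ of length $n$ whose losses are $\lambda$-strongly convex, with $\lambda\ge0$. The usual telescoping argument gives, for every $\bu\in\Omega$,
\[
\sum_{t\in I}\big(f_t(\x_t)-f_t(\bu)\big)\le\frac12+\frac{\eta-\lambda}2\sum_{t\in I}\|\x_t-\bu\|^2+\frac12\sum_{t\in I}\theta_t .
\]
Since $\sum_{t\in I}\theta_t\le\ln(1+\eta n)/\eta\le L/\eta$, \eqref{eq:master} implies
\[
\Reg(I)\le\frac{5L}\eta+\frac{n\max\{\eta-\lambda,0\}}2+2\sum_{t\in I}\rho_t .
\]
For convex losses this is at most $5L/\eta+11\eta n$. If $n\ge256L$, choose $\eta$ within a factor $2$ of $\sqrt{L/n}$. Otherwise use $\Reg(I)\le n$. In both cases $\Reg(I)=O(\sqrt{nL})$.

For strongly convex losses, let $\sigma=\min\{1,\lambda\}$. We may assume $\sigma\ge1/T$, since the claim is otherwise trivial. Then $\cS$ contains some $\eta\in(\sigma/480,\sigma/240]$, which gives $\Reg(I)=O(L/\sigma)$. Summing these bounds over the two runs of GC intervals that partition an arbitrary interval proves the first and third lines of (i).

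Finally, let the losses on $I=[r,q]$, of length $\tau$, be $\alpha$-exp-concave. Put $\sigma=\min\{1,\alpha\}$, choose $\eta$ in the same way, and consider the posterior expert that starts at $r$. For $\bu\in\Omega$, the set $(1-\frac1\tau)\bu+\frac1\tau\Omega$ has $\mu_r$-measure at least $\tau^{-d}$. On this set, Lemma~\ref{lem:curv}(b) gives $h_t+\eta h_t^2\le f_t(\bu)-f_t(\x_t)+1/\tau$. Since $\mu_{q+1}$ has total mass $1$, \eqref{eq:ew} implies
\[
\sum_{t\in I}\big(f_t(\x_t)+\chi_t-f_t(\bu)\big)\le1+\frac{Ld\ln\tau}\eta .
\]
Together with \eqref{eq:master}, this proves the second line. \qed

\subsection{Proof of Lemma~\ref{lem:gate}}
Put $c_t=(j_t+\chi_t)/8$ and $U_t=X_t+\chi_t/8=f_t(\x_t)-f_t(\z_t)+c_t$. By Lemma~\ref{lem:curv}(c) and $j_t\le1$, we have $0\le c_t\le3/8$ and $2c_t\le\chi_t$. In particular $U_t\ge-\|\x_t-\z_t\|$, so all alarms are nonnegative.

Write $h=h_t(\x_t;\z_t)$ and $x=\ln(A_{t+1}/A_t)=\eta(h+c_t)+\eta^2Y_t^2$. Since $|Y_t|\le|h|+c_t\le11/8$ and $\eta\le1/16$, we have $|x|\le1.1\,\eta(|h|+c_t)\le1$. From $e^x\le1+x+x^2$ and Lemma~\ref{lem:curv}(b),
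\begin{equation}\label{eq:Aratio}
A_{t+1}/A_t\le1+\eta(h+c_t)+5\eta^2(h^2+c_t^2)\le1+\eta(U_t+c_t+\rho_t).
\end{equation}

Consider the potential
\[
\phi_t=\min_{m\ge0}\Big\{m+\frac{A_t}\eta e^{-\eta m}+\sum_{\gamma\in\cG}\frac{B_t^\gamma}\gamma e^{-\gamma m}\Big\}\ge0,
\]
where for $t=q+1$ we omit the indicator in \eqref{eq:B}. At the minimizer $m$, the optimality condition reads
\[
A_te^{-\eta m}+\sum_\gamma B_t^\gamma e^{-\gamma m}=\min\Big\{1,\ A_t+\sum_\gamma B_t^\gamma\Big\}=1-\beta_t .
\]
We bound $\phi_{t+1}$ by using the same $m$. The indicator in \eqref{eq:B} can only decrease the potential, and the terms $e^{-2L}$ add at most $e^{-2L}2^{L+1}\le1/(2T)$. With \eqref{eq:Aratio},
\[
\phi_{t+1}\le\phi_t+(1-\beta_t)U_t+c_t+\rho_t+\frac1{2T}.
\]
Taking $m=L/\eta$ shows that $\phi_r\le(L+1)/\eta+1/(2T)$. Hence
\[
-\sum_{t=r}^q(1-\beta_t)U_t\le\frac{L+1}\eta+1+\sum_{t=r}^q(c_t+\rho_t).
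\]
By convexity, $f_t(\xt_t)\le f_t(\z_t)+\beta_tU_t=f_t(\x_t)+c_t-(1-\beta_t)U_t$. Summing over $t$ and using $2c_t\le\chi_t$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
We use a standard martingale bound, proved in the appendix.

\begin{lemma}\label{lem:conc}
Let $(X_s)$ be adapted, with $|X_s|\le b_s$, where $b_s$ is determined before round $s$. With probability at least $1-3T|\cG|e^{-L}$, for every interval $J\subseteq[T]$ and every $\gamma\in\cG$ with $\gamma b_s\le\frac12$ on $J$,
\[
\Big|\sum_{s\in J}(X_s-\E_sX_s)\Big|\le\dev_J^\gamma(X)\le2\gamma\sum_{s\in J}\E_sX_s^2+\frac{2L}\gamma .
\]
\end{lemma}

For a GC interval $B$ with first round $r$, let $\bu_B$ be the minimizer of $F_r$ with the smallest norm. It is determined before round $r$. We apply Lemma~\ref{lem:conc} to the following sequences, which are set to zero where they are undefined:
\begin{compactitem}
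\item the loss difference of any two candidates, including $\w_0$, once both are known;
\item in each phase of each $B$, the loss of the iterate minus the loss of $\bc_m$, and the loss of the iterate minus the loss of $\bu_B$;
\item on each $B$, the loss of the side copy of UMA minus the loss of $\bu_B$;
\item the sequences $X_s$ and $Y_s$ of each expert;
\item for each gradient expert and each round $i$ of its life, $\theta_s(f_s(\x_s)-f_s(\x_i))$ for $s\ge i$.
\end{compactitem}
For $Y_s$ we take $b_s=2$, and in the last item we take $b_s=\theta_s\|\x_s-\x_i\|$. Every other sequence has the form $\pi_s(f_s)-\pi_s'(f_s)$ for distributions $\pi_s,\pi_s'$ determined before round $s$, and we take $b_s=\iint\|\x-\x'\|\,d\pi_s\,d\pi_s'$.

For each posterior expert and each round $s$ of its life, also consider
\[
M_{s,q}(\bu)=\exp\Big(\eta\sum_{i=s}^{q-1}\big[\E_ih_i(\bu;\x_i)-h_i(\bu;\x_i)-\eta h_i(\bu;\x_i)^2\big]\Big).
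\]
By $e^{x-x^2}\le1+x$, this is a supermartingale in $q$. So is its integral against the measure $\Delta_s\,d\mu_s$, which is determined before round $s$. By Ville's inequality, with probability at least $1-e^{-L}$, that integral never exceeds $e^L\mu_s(\Delta_s)$. Jensen's inequality then gives
\begin{equation}\label{eq:holder}
\int M_{s,q}^{1/L}\,\Delta_s\,d\mu_s\le3\mu_s(\Delta_s)\quad\text{for all }q .
\end{equation}

There are at most $40T^2L$ sequences, and at most $T^2L$ events of the form \eqref{eq:holder}. All these bounds hold together with probability at least $1-400T^3L^2e^{-L}\ge1-\delta$. From now on we work on this event, and the argument is deterministic.

Fix $t$, $\tau$ and $\alpha$. Write $W=[t-\tau,t]$, $\Delta=\Delta_t$ and $V=V_{t,\tau}$. By the definition of the drift,
\begin{equation}\label{eq:drift}
(1-1/L)\Delta-V\le\Delta_s\le(1+1/L)\Delta+V\qquad(s\in W).
\end{equation}
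For an expert, define
\[
u_s=\mu_s(\Delta)+\theta_s\le2,\qquad m_s=\mu_s(\Delta)+\chi_s\ge0 .
\]
By convexity, $\Delta(\x_s)\le u_s$. The next lemma explains the fees: the present state of an expert is controlled by its record on any preceding stretch of the window.

\begin{lemma}\label{lem:stab}
There is an absolute constant $C_2$ such that, with $H=C_2L^3$, for every expert and all rounds $p<q$ of its life that lie in $W$,
\[
u_q\le H\Big(\frac1{q-p}\sum_{s=p}^{q-1}m_s+V\Big).
\]
\end{lemma}

We can now fix
\[
R=1000LH,\qquad K=10^4LR^2,\qquad\xi=\varepsilon_{t,\tau}+LV+2^{-L}.
\]
Our goal is $\Delta(\w_t)\le CR\xi$. This is trivial if $\xi\ge1$. It is also trivial if $\tau\le K/4$, because $\psi_{F_t}(2)\ge\max_\Omega\Delta$ and $Kd/\tau\ge1$. So we assume $\xi<1$ and $\tau>K/4$. The following lemma says that, among points of excess risk at most $y$, the noise is much smaller than $y$.

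\begin{lemma}\label{lem:dev}
For every $y\in[\xi,2]$ there is $\gamma\in\cG$, with $\gamma y\le0.01$, that has two properties.
\begin{compactenum}[(a)]
\item If $\pi(\Delta),\pi'(\Delta)\le y$, then $\gamma\iint\|\x-\x'\|\,d\pi\,d\pi'\le0.01$.
\item Let $X_s=\pi_s(f_s)-\pi_s'(f_s)$ be one of the listed sequences. If $\pi_s(\Delta),\pi_s'(\Delta)\le y$ on an interval $J\subseteq W$ with $|J|\le\tau$, then $|\sum_{s\in J}(X_s-\E_sX_s)|\le\dev_J^\gamma(X)\le\tau y/R$.
\end{compactenum}
\end{lemma}

\begin{lemma}\label{lem:tracker}
There is an absolute constant $C_1$ such that $\Delta(\z_s)\le C_1\xi$ for all $s\in[t-\tau/2,t]$.
\end{lemma}

The decision $\w_t$ is a convex combination of $\z_t$ and of the points $\x_t$ of the experts with $\beta_t>0$. It therefore suffices to show that every such expert has $u_t\le C_1R\xi$. Fix one of them, and note that $A_t<1$ and $B_t^\gamma<1$ for all $\gamma$.

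By \eqref{eq:hmean}, both $\E_sX_s$ and $\E_sY_s$ are at least $\frac18\mu_s(\Delta_s)-\frac32\Delta_s(\z_s)$. So \eqref{eq:drift} and Lemma~\ref{lem:tracker} give, for the rounds $s\in[t-\tau/2,t]$ of the expert's life,
\begin{equation}\label{eq:signal}
\min\{\E_sX_s,\E_sY_s\}+\chi_s/9\ge m_s/9-4C_1\xi .
\end{equation}

\paragraph{Case 1: $r\ge t-\tau/2$.} Since $A_t<1$, the interval $J=[r,t-1]$ is nonempty, and \eqref{eq:A} gives
\[
\sum_{s\in J}(Y_s+\chi_s/8)+\dev_J^\eta(Y)<0 .
\]
By Lemma~\ref{lem:conc}, $\sum_{s\in J}(\E_sY_s+\chi_s/8)<0$. By \eqref{eq:signal}, the average of $m_s$ over $J$ is at most $36C_1\xi$. Lemma~\ref{lem:stab} then yields $u_t\le37C_1H\xi\le C_1R\xi$.

\paragraph{Case 2: $r<t-\tau/2$.} Suppose that $u_t>C_1R\xi$. We show that some alarm is at least $1$, which is a contradiction.

Let $n=\lfloor\tau/(2L+4)\rfloor\ge\tau/(3L)$. For $k=0,\ldots,L+2$, let $t_k=t-kn\ge t-\tau/2$ and $y_k=\max_{t_k\le s\le t}u_s$. Then $2^{-L}\le y_0\le\cdots\le y_{L+2}\le2$, so there is $k\le L+1$ with $y:=y_{k+1}\le2y_k$. Put $J=[t_{k+1},t-1]$. Apply Lemma~\ref{lem:stab} with $p=t_{k+1}$ and a round $q\in[t_k,t]$ at which $u_q=y_k$. Since $y>C_1R\xi\ge4HV$,
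\[
\sum_{s\in J}m_s\ge n\Big(\frac y{2H}-V\Big)\ge\frac{\tau y}{12LH}=\frac{1000}{12}\cdot\frac{\tau y}R .
\]
With \eqref{eq:signal} and $C_1\xi<y/R$, this gives
\begin{equation}\label{eq:strong}
\sum_{s\in J}\big(\E_sX_s+\chi_s/9\big)\ge\Big(\frac{1000}{108}-4\Big)\frac{\tau y}R\ge\frac{5\tau y}R .
\end{equation}

Take $\gamma$ from Lemma~\ref{lem:dev} for this $y$. The sequence $X_s$ compares the mixture of $\x_s$ and $\mu_s$, with weights $\frac78$ and $\frac18$, to the point $\z_s$. On $[t_{k+1},t]$, each of $\Delta(\x_s)$, $\mu_s(\Delta)$, $\Delta(\z_s)$ and $\theta_s$ is at most $y$. This has three consequences.
\begin{compactitem}
\item By Lemma~\ref{lem:dev}(a), $\gamma\|\x_s-\z_s\|\le0.01$, so the indicator in \eqref{eq:B} equals $1$ throughout $[t_{k+1},t]$.
\item By Lemmas~\ref{lem:curv}(c) and \ref{lem:dev}(a), $\gamma\chi_s\le0.03$ on $J$.
\item Lemma~\ref{lem:dev}(b) applies to $X$ on $J$.
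\end{compactitem}
Using $\ln(1+x)\ge x-x^2$ and then \eqref{eq:strong}, we obtain
\begin{align*}
\frac1\gamma\sum_{s\in J}\ln\big[1+\gamma(X_s+\chi_s/8)\big]
&\ge\sum_{s\in J}\big(X_s-2\gamma X_s^2+\chi_s/9\big)\\
&\ge\frac{5\tau y}R-3\dev_J^\gamma(X)\ \ge\ 2\dev_J^\gamma(X)\ \ge\ \frac{2L}\gamma .
\end{align*}
Since $B_{t_{k+1}}^\gamma\ge e^{-2L}$, it follows that $B_t^\gamma\ge1$. This contradiction completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}
For $\x,\x'\in\Omega$, put $a=\xi+\Delta(\x)+\Delta(\x')$. We claim that, for all $s\in W$,
\begin{equation}\label{eq:res}
\|\x-\x'\|\le2a\tau/K,\qquad\big(\E_s(f_s(\x)-f_s(\x'))^2\big)^{1/2}\le4a\sqrt{\tau/K}.
\end{equation}
If $\varepsilon_{t,\tau}$ equals its first term, then $\|\x-\x'\|\le a\sqrt{\tau/K}$ by the definition of the modulus. Both claims follow, since $f_s$ is $1$-Lipschitz and $\tau/K>1/4$.

Otherwise, $\sigma=\min\{1,\alpha\}$ satisfies $1\le1/\sigma\le\xi\tau/K$, which gives the first claim. Taking expectations in Lemma~\ref{lem:curv}(a) gives
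\begin{equation}\label{eq:bern}
\E_s(f_s(\x)-f_s(\x'))^2\le\frac6\sigma\big(\Delta_s(\x)+\Delta_s(\x')\big).
\end{equation}
By \eqref{eq:drift}, the right side is at most $12a^2\tau/K$, which gives the second claim.

The bounds \eqref{eq:res} are linear in $a$, so they can be averaged over $\x\sim\pi$ and $\x'\sim\pi'$, using Minkowski's inequality for the second. If $\pi(\Delta),\pi'(\Delta)\le y$, we get
\[
\iint\|\x-\x'\|\,d\pi\,d\pi'\le\frac{6y\tau}K,\qquad\E_s\big(\pi(f_s)-\pi'(f_s)\big)^2\le\frac{144y^2\tau}K .
\]
Let $\gamma$ be a power of two in $[4LR/(\tau y),8LR/(\tau y)]$. Then $\gamma y\le32LR/K\le0.01$. Also $1/T\le\gamma\le2^L$, so $\gamma\in\cG$. Part (a) holds because $48LR/K\le0.01$. For part (b), Lemma~\ref{lem:conc} applies and gives
\[
\dev_J^\gamma(X)\le\frac{288\gamma y^2\tau^2}K+\frac{2L}\gamma\le\frac{2304LR\,\tau y}K+\frac{\tau y}{2R}\le\frac{\tau y}R .
\]
This completes the proof. \qed

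\subsection{Proof of Lemma~\ref{lem:tracker}}
Fix $s\in[t-\tau/2,t]$, and consider the level whose intervals have length $n\in(\tau/12,\tau/6]$. The intervals $B$ and $J$ of this level that are used to compute $\z_s$ start after round $s-3n\ge t-\tau\ge1$. So they exist and lie in $W$, as do the test intervals of all lower levels. By \eqref{eq:drift}, $\Delta(\bu_B)\le2V$.

\paragraph{Step 1: one candidate of $B$ has $\Delta(\bc)\le C_0\xi$.}
Suppose first that $\varepsilon_{t,\tau}=\psi_{F_t}(\epsilon)$, where $\epsilon=\sqrt{K/\tau}$. Let $\bu\in\{\bc_m,\bu_B\}$ satisfy $\|\bu-\bc_m\|\le2^{-m}$. The regret of phase $m$ against $\bu$ is at most $2^{-m}\sqrt{n'}$. Apply Lemma~\ref{lem:conc} with $\gamma$ between $2^{m-1}\sqrt{L/n'}$ and $2^m\sqrt{L/n'}$. This is allowed since $n'\ge\tau/(24L)\ge16L$, and it bounds the noise by $6\cdot2^{-m}\sqrt{Ln'}$. By convexity and \eqref{eq:drift},
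\begin{equation}\label{eq:phase}
\Delta(\bc_{m+1})\le(1+3/L)\Delta(\bu)+3V+\epsilon_02^{-m},\qquad\epsilon_0=\frac{40L}{\sqrt\tau}\le\frac\epsilon4\le\frac12 .
\end{equation}
Let $m\ge1$ be the first index with $\|\bc_m-\bu_B\|>2^{-m}$, or $m=L$ if there is none. Applying \eqref{eq:phase} to phase $m-1$ and $\bu_B$ gives $\Delta(\bc_m)\le6V+2\epsilon_02^{-m}$. If $m=L$, this is at most $\xi$. Otherwise
\[
4\epsilon_02^{-m}\le\epsilon\|\bc_m-\bu_B\|\le\psi_{F_t}(\epsilon)+8V+2\epsilon_02^{-m},
\]
so $2\epsilon_02^{-m}\le\xi$. We apply \eqref{eq:phase} to each remaining phase, with its center as $\bu$, and obtain
\[
\Delta(\bc_L)\le(1+3/L)^L\big(\Delta(\bc_m)+3LV+2\epsilon_02^{-m}\big)\le C\xi .
\]

Now suppose that $\varepsilon_{t,\tau}$ equals its second term, and let $\sigma=\min\{1,\alpha\}\ge1/T$. By Lemma~\ref{lem:uma}, the decisions $\bv_i$ of the side copy of UMA have regret at most $CdL^2/\sigma$ on $B$. Lemma~\ref{lem:conc} with $\gamma\in[\sigma/48,\sigma/24]$, together with \eqref{eq:bern}, gives
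\[
\sum_{i\in B}\big(\Delta_i(\bv_i)-\Delta_i(\bu_B)\big)\le\frac12\sum_{i\in B}\big(\Delta_i(\bv_i)+\Delta_i(\bu_B)\big)+\frac{CdL^2}\sigma .
\]
By convexity and \eqref{eq:drift}, the second candidate has $\Delta(\bc)\le C(V+dL^2/(\sigma n))\le C\xi$.

\paragraph{Step 2: after the comparison with this candidate, $\Delta(\z)\le4C_0\xi$.}
Suppose that $y=\Delta(\z)>4C_0\xi$ just before the comparison. By \eqref{eq:drift}, $X_i=f_i(\z)-f_i(\bc)$ has $\E_iX_i\ge y/2$ on $J$. With $\gamma$ from Lemma~\ref{lem:dev}, we have $\gamma\|\z-\bc\|\le0.01$ and
\[
\sum_{i\in J}X_i\ge\frac{\tau y}{24}-\frac{\tau y}R>\frac{\tau y}R\ge\dev_J^\gamma(X).
\]
So \eqref{eq:test} holds, and $\z$ is replaced by $\bc$.

\paragraph{Step 3: later comparisons do little harm.}
If $\z$ is later replaced by some $\bc'$, then \eqref{eq:test} and Lemma~\ref{lem:conc} show that $\sum_i(\Delta_i(\z)-\Delta_i(\bc'))>0$ over the test interval, which lies in $W$. By \eqref{eq:drift}, $\Delta(\bc')\le(1+3/L)\Delta(\z)+3V$. There are at most $L$ comparisons, so
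\[
\Delta(\z_s)\le e^3(4C_0\xi+3LV)\le C_1\xi
\]
for a suitable absolute constant $C_1$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{sec:stab}
Let $\bar m$ be the average of $m_s$ over $[p,q-1]$. Nothing in this proof depends on $R$, $K$ or $\xi$.

\paragraph{Gradient experts.} We adapt the suffix-averaging argument of \citet{sz}. Among the last $\lceil(q-p)/2\rceil$ rounds of $[p,q-1]$, choose $s$ with $m_s\le2\bar m$. Then $q-s\le s-r+1$, so all step sizes on $[s,q]$ lie in $[\theta/2,\theta]$, where $\theta=\theta_s$.

Fix $i\in[s,q]$. Let $n=q-i+1$ and $a=\max_{i\le k\le q+1}\|\x_k-\x_i\|$. Each step satisfies
\[
\|\x_{k+1}-\x_i\|^2\le\|\x_k-\x_i\|^2-2\theta_k\big(f_k(\x_k)-f_k(\x_i)\big)+\theta^2 .
\]
Apply Lemma~\ref{lem:conc} to $\theta_k(f_k(\x_k)-f_k(\x_i))$, with $\gamma\in\cG$ between $1/(4Ln\theta^2)$ and $1/(2Ln\theta^2)$. This is allowed because $b_k\le n\theta^2$. For every $l\in[i,q]$, we obtain
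\[
\frac12\|\x_{l+1}-\x_i\|^2+\sum_{k=i}^l\theta_k\Delta_k(\x_k)\le Q+\frac{a^2}{2L},\qquad Q=\sum_{k=i}^q\theta_k\Delta_k(\x_i)+5L^2n\theta^2 .
\]
Maximizing over $l$ gives $a^2/2\le Q/(1-1/L)$. The case $l=q$ then gives $\sum_{k=i}^q\theta_k\Delta_k(\x_k)\le Q/(1-1/L)$.

Let $\Theta_i=\sum_{k=i}^q\theta_k\ge n\theta/2$ and $S_i=\Theta_i^{-1}\sum_{k=i}^q\theta_k\Delta(\x_k)$. By \eqref{eq:drift}, the last bound implies
\begin{equation}\label{eq:suffix}
\Delta(\x_i)\ge(1-3/L)S_i-\zeta,\qquad\zeta=2V+10L^2\theta .
\end{equation}
For $i<q$, we have $\Theta_{i+1}S_{i+1}=\Theta_iS_i-\theta_i\Delta(\x_i)$ and $\theta_i/\Theta_{i+1}\le2/(q-i)$. Hence
\[
S_{i+1}\le S_i+\frac2{q-i}\Big(\frac{3S_i}L+\zeta\Big).
\]
Since $\sum_{i=s}^{q-1}2/(q-i)\le2(1+\ln T)\le L/3$, iterating gives $\Delta(\x_q)=S_q\le3S_s+L\zeta$. By \eqref{eq:suffix}, $S_s\le2(\Delta(\x_s)+\zeta)$. Therefore
\[
u_q\le C\big(\Delta(\x_s)+L^3\theta+LV\big)\le CL^3(\bar m+V).
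\]

\paragraph{Posterior experts.} Among the first $\lceil(q-p)/2\rceil$ rounds of $[p,q-1]$, choose $s$ with $m_s\le2\bar m$. The average of $m_i$ over $[s,q-1]$ is also at most $2\bar m$. By \eqref{eq:ew},
\[
\mu_q(d\bu)=M_{s,q}(\bu)^{1/L}\exp\Big(\frac\eta L\sum_{i=s}^{q-1}\big[\chi_i-\E_ih_i(\bu;\x_i)\big]\Big)\mu_s(d\bu).
\]
By \eqref{eq:hmean} and \eqref{eq:drift}, each bracket is at most $2m_i+2V-\Delta(\bu)/3$. So the exponential is at most $1$ on the set where $\Delta(\bu)>12\bar m+6V$. On the same set, \eqref{eq:drift} gives $\Delta\le2\Delta_s$. Using \eqref{eq:holder},
\[
u_q=\mu_q(\Delta)\le12\bar m+6V+2\int M_{s,q}^{1/L}\Delta_s\,d\mu_s\le12\bar m+6V+6\mu_s(\Delta_s)\le C(\bar m+V).
\]
This proves the lemma for both kinds of experts. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
For part (i), let $\w^*$ minimize $F_t$, and write $\psi=\psi_{F_t}$. By the definition of the modulus, every $\w\in\Omega$ satisfies
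\[
\nu_\tau\|\w-\w^*\|\le\big(\Delta_t(\w)+\psi(L\nu_\tau)\big)/L .
\]
For $s\in[t-\tau,t]$, the function $F_s-F_t$ is $\nu_\tau$-Lipschitz. So $|\Delta_s(\w)-\Delta_t(\w)|\le\nu_\tau\|\w-\w^*\|+\Delta_s(\w^*)$, and
\[
\Delta_s(\w^*)\le\max_{\w}\big\{\nu_\tau\|\w-\w^*\|-\Delta_t(\w)\big\}\le\psi(L\nu_\tau)/L .
\]
It follows that $LV_{t,\tau}\le2\psi(L\nu_\tau)$. If $\epsilon_*<G$, apply Theorem~\ref{thm:main}(ii) with the $\tau$ that attains $\epsilon_*$, and use $c\,\psi(\epsilon)\le\psi(c\epsilon)$ and $L^42^{-L}\le T^{-5}$. If $\epsilon_*=G$, the claim follows from $\psi(2G)\ge\max_\Omega\Delta_t$.

Part (ii) is a two-point argument with linear tilts, as in \citet{zhu}. Let $\epsilon_1=\epsilon_*/16$, and let $\x,\x'$ attain $\psi_F(\epsilon_1)$. Choose $\bv$ of norm $\epsilon_1$ with $\langle\bv,\x-\x'\rangle=\epsilon_1\|\x-\x'\|$. Let $n$ be the number of indices $\tau$ with $\nu_\tau<\epsilon_*/2$. If $n\ge1$, then $G/\sqrt n>\epsilon_*/2$. In all cases, $n\epsilon_1^2\le G^2/64$.

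Before round $t-n$, let $f_s=F$. From that round on, let
\[
f_s=F+\frac G{2\epsilon_1}\,\omega_s\langle\bv,\cdot\rangle,
\]
where the $\omega_s$ are independent signs. Their mean is $2\epsilon_1/G\le1/8$ in one environment and $-2\epsilon_1/G$ in the other. Both environments satisfy Assumption~\ref{ass:2}. Both obey $\nu$, because $\nu_\tau\ge\epsilon_1$ for $\tau>n$. The Kullback--Leibler divergence between the two histories before round $t$ is at most $3n(2\epsilon_1/G)^2\le3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\Delta^\pm$ be the excess risks in round $t$. For every $\w\in\Omega$,
\[
\Delta^+(\w)+\Delta^-(\w)\ge2F(\w)-F(\x)-F(\x')+\langle\bv,\x-\x'\rangle\ge\psi_F(\epsilon_1).
\]
So the two expected excess risks add up to at least $\psi_F(\epsilon_1)/2$, which is the lower bound.

Finally, if $\w^*$ minimizes $F$, then $\Delta^\pm(\w)\ge F(\w)-F(\w^*)-\epsilon_1\|\w-\w^*\|$. Hence $\epsilon\|\w-\w^*\|-\Delta^\pm(\w)\le\psi_F(\epsilon+\epsilon_1)$ for all $\w$. The triangle inequality gives $\psi_{F_t}(\epsilon)\le2\psi_F(\epsilon+\epsilon_1)$. \qed

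\section{Conclusion and future work}
We have shown that one sequence of decisions can have the universal adaptive regret of UMA on arbitrary losses, and near-optimal excess risk in every round under unknown drift and curvature.

Three questions remain open. The first is whether Theorem~\ref{thm:main} can be obtained from a single gradient at the played point, as Theorem~\ref{thm:inertia} is. The second is whether an efficient Newton-type method can replace the posterior experts, which would require an analogue of Lemma~\ref{lem:stab}. The third is how many of the logarithmic factors in the risk are a true price of the regret guarantee.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:curv}}
Let $Z=f_t(\bu)-f_t(\x)$ and $\Gamma=f_t(\bu)+f_t(\x)-2f_t(\frac{\bu+\x}2)$. Then $|Z|\le\|\bu-\x\|\le1$, $0\le\Gamma\le1$, and $h:=h_t(\bu;\x)=Z-\Gamma/2$.

(a) If $f_t$ is $\sigma$-strongly convex, then $\Gamma\ge\sigma\|\bu-\x\|^2/4\ge\sigma Z^2/4$. If it is $\sigma$-exp-concave, then midpoint concavity of $e^{-\sigma f_t}$ gives $\sigma\Gamma/2\ge\ln\cosh(\sigma Z/2)\ge\sigma^2Z^2/12$.

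(b) Since $h\le Z$ and $|h|\le1$, we always have $h+5\eta h^2\le Z+5\eta$. If $f_t$ is $\sigma$-curved with $\sigma\ge240\eta$, then (a) gives
\[
h+5\eta h^2\le Z-\frac\Gamma2+10\eta Z^2+\frac{5\eta\Gamma}2\le Z-\Gamma\Big(\frac12-\frac{60\eta}\sigma-\frac{5\eta}2\Big)\le Z .
\]

(c) For a gradient expert, $j_t=0$ and $\chi_t=\theta_t\le1$. For a posterior expert, $j_t\ge0$ by Jensen's inequality. Writing $h=h_t(\cdot\,;\x_t)$ and $\kappa=\eta/L$, we have
\[
e^{-\kappa\chi_t}=\mu_t\big(e^{-\kappa h-\kappa\eta h^2}\big)\le\mu_t\big(e^{-\kappa h-\kappa^2h^2}\big)\le1-\kappa\mu_t(h)\le e^{-\kappa\mu_t(h)}.
\]
So $\chi_t\ge\mu_t(h)\ge j_t/2$, where the last step applies Jensen's inequality to the midpoint term of $h$. In the other direction, Jensen's inequality gives $\chi_t\le\mu_t(h+\eta h^2)\le2\int\|\bu-\x_t\|\,\mu_t(d\bu)\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}
Fix $\gamma$ and the left end of $J$. Replace $X_s$ by $0$ in the rounds where $\gamma b_s>\frac12$, a condition that is determined before round $s$. We have $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, and $e^x\le1+2x$ for $0\le x\le1$. Hence each of the three variables
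\[
\exp\big(\pm\gamma(X_s-\E_sX_s)-\gamma^2X_s^2\big),\qquad\exp\big(\gamma^2X_s^2-2\gamma^2\E_sX_s^2\big)
\]
has conditional expectation at most $1$. By Ville's inequality, each of the three running products stays below $e^L$ with probability at least $1-e^{-L}$. Taking logarithms and dividing by $\gamma$ gives both inequalities. A union bound over $\gamma$ and the left end completes the proof. \qed

\end{document}
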